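# A Fast ADMM for Every Penalty Parameter under Quadratic Growth, and the Price of Acceleration with Preset Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast versions of the alternating direction method of multipliers (ADMM) with preset coefficients reach the rate $\mathcal O(1/N^2)$ when their parameters are matched to a strong convexity modulus. We show that this matching is unnecessary, and we determine what the acceleration costs. Our method keeps the penalty fixed, extrapolates only the multiplier, and freezes one primal block during cycles of prescribed lengths. If either block has quadratic growth, an averaged output has objective and feasibility errors $\mathcal O(1/N^2)$ after $N$ iterations, for every penalty parameter. The coefficients depend only on the iteration budget. Conversely, if a linear splitting method with preset coefficients and penalties has worst-case errors $\varepsilon_0$ and $\varepsilon_1$ on normalized convex and strongly convex problems, then $\varepsilon_0\varepsilon_1=\Omega(1/N^2)$. The two convergence exponents therefore add up to at most 2, although 1 and 2 are attainable separately. Our method attains this trade-off. With $\mathcal O(N\log N)$ iterations it matches any such method, up to a constant factor, for all moduli in $[0,1]$ at once. A single data-dependent comparison removes the trade-off.

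**AMS subject classifications:** 90C25, 90C60, 65K05, 49M29

**Key words:** alternating direction method of multipliers, Nesterov's acceleration, penalty parameter, lower complexity bound.

## 1. Introduction

We study the separable problem

$$\min_{x,y}\ f(x)+g(y)\quad\text{s.t.}\quad Ax+By=c, \tag{1.1}$$

where $f,g$ are closed proper convex functions on Euclidean spaces. For a penalty parameter $\rho>0$, ADMM reads

$$\begin{cases}x^{k+1}\in\operatorname{argmin}_x f(x)-\langle\lambda^k,Ax\rangle+\frac\rho2\|Ax+By^k-c\|^2,\\ y^{k+1}\in\operatorname{argmin}_y g(y)-\langle\lambda^k,By\rangle+\frac\rho2\|Ax^{k+1}+By-c\|^2,\\ \lambda^{k+1}=\lambda^k-\rho(Ax^{k+1}+By^{k+1}-c).\end{cases} \tag{1.2}$$

Its ergodic rate $\mathcal O(1/N)$ holds for every $\rho$ and requires no problem constants [9]. The same is true of the symmetric ADMM with a contractive dual step [8].

Accelerated variants give up this freedom. Goldstein et al. [7] and Kadkhodaie et al. [11] added Nesterov's extrapolation [14] to (1.2), and Luo and Yang [12] added it to the symmetric ADMM. Their $\mathcal O(1/N^2)$ bounds require two strongly convex blocks and a penalty below a threshold determined by the moduli. Luo and Yang observed instability for large $\rho$. They found that a contractive step helps in experiments, but had no convergence proof for that variant. Other failures of inertia are described in [17]. For general convex problems, both [7] and [12] use a second algorithm with a restart test, for which no accelerated rate is proved.

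One strongly convex block suffices if the step sizes vary at a speed set by its modulus [4, 22]. The accelerated Douglas–Rachford bound conjectured in [1] also restricts the step size. Other methods adjust the step size from observed data, by backtracking [3] or by balancing residuals [19]. A change of $\rho$ usually requires a new matrix factorization in the subproblems.

The two algorithms of [12] thus raise two questions. Can a fast ADMM work for every fixed penalty without knowing a modulus? Can it also keep the guarantee of ADMM on convex problems without testing its iterates? We answer the first positively and the second negatively.

1. If either block has quadratic growth, our method has errors $\mathcal O(1/N^2)$ for every $\rho>0$ (Theorem 3.2). It uses only the subproblems of (1.2) and performs no test. It is told the iteration budget, but neither the growth constant nor which block has it.

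2. We call a linear method *scheduled* if its coefficients and penalties are fixed in advance (Definition 4.1). If it has error $\varepsilon_\sigma$ after $N$ iterations on normalized problems with modulus $\sigma\in[0,1]$, then (Theorem 4.1)
$$\sqrt{\varepsilon_1\varepsilon_\sigma}\ \ge\ \frac1{864\,(N+\sigma N^2)}. \tag{1.3}$$
In particular, $\varepsilon_1=\mathcal O(1/N^2)$ prevents $\varepsilon_0$ from tending to zero, and $\varepsilon_0=\mathcal O(1/N)$ rules out any acceleration.

3. Our method attains every pair of rates $(N^{-\alpha},N^{-(2-\alpha)})$ with $0\le\alpha\le1$. Up to a constant in the error and a logarithm in the iteration count, it matches any scheduled method on all the normalized classes simultaneously (Theorem 4.2).

4. One comparison of two outputs gives $\mathcal O(1/N)$ on convex problems together with $\mathcal O(1/N^2)$ under quadratic growth, again for every fixed $\rho$ (Theorem 5.1).

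Our cycles combine Nesterov's smoothing [15] with the proximal method of multipliers [18]. The closest construction is the double loop of Tran-Dinh et al. [20]. It also freezes a smoothing center during an accelerated inner loop, and it decreases the smoothing parameter to obtain $\mathcal O(1/N)$. Lemma 2.2 is an ADMM version of that kind of estimate. What is new on the algorithmic side is the schedule of cycle lengths, which gives acceleration at a fixed penalty with an unknown modulus.

Lower bounds for a single problem class are known [16, 21], and the polynomial technique is classical [13]. Bernstein's inequality was applied to scheduled proximal point methods in [10]. Two earlier results are close in spirit to (1.3). Arjevani and Shamir [2] showed that oblivious gradient methods need the modulus to attain the accelerated linear rate. Devolder et al. [5] proved a trade-off between speed and the accumulation of oracle errors. In contrast, (1.3) allows exact subproblems and relates the errors of one method on two classes.

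Section 2 analyzes one cycle, and Section 3 joins cycles into the accelerated method. Section 4 proves the lower bound and its sharpness. Section 5 treats the comparison rule.

**Notation 1.1.** Norms are Euclidean or spectral. Throughout, subproblems of the form (1.2) with positive penalty are assumed to have minimizers, and any minimizer may be used. We also assume that there is a KKT point:

$$A^T\lambda^*\in\partial f(x^*),\qquad B^T\lambda^*\in\partial g(y^*),\qquad Ax^*+By^*=c.$$

Write $v^*=f(x^*)+g(y^*)$, $r(x,y)=Ax+By-c$ and

$$\operatorname{err}(x,y)=|f(x)+g(y)-v^*|+\|r(x,y)\|.$$

The functions

$$\varphi(x)=f(x)-f(x^*)-\langle\lambda^*,A(x-x^*)\rangle,\qquad \psi(y)=g(y)-g(y^*)-\langle\lambda^*,B(y-y^*)\rangle$$

are convex and nonnegative, and

$$f(x)+g(y)-v^*=\varphi(x)+\psi(y)+\langle\lambda^*,r(x,y)\rangle. \tag{1.4}$$

The dual objective is $p(\lambda)=f^*(A^T\lambda)+g^*(B^T\lambda)-\langle\lambda,c\rangle$. It satisfies $p-p(\lambda^*)=F+G$, where

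$$F(\lambda)=\sup_x\{\langle\lambda-\lambda^*,A(x-x^*)\rangle-\varphi(x)\}\ge0,$$

and $G\ge0$ is defined in the same way from $B$ and $\psi$.

We say that *quadratic growth holds with constant $\sigma\ge0$* if

$$\varphi(x)\ge\tfrac\sigma2\|A(x-x^*)\|^2\ \ \forall x\qquad\text{or}\qquad\psi(y)\ge\tfrac\sigma2\|B(y-y^*)\|^2\ \ \forall y. \tag{1.5}$$

This always holds with $\sigma=0$. When no constant is mentioned, we mean some $\sigma>0$. If $f$ is strongly convex with modulus $\sigma_f$, one may take $\sigma=\sigma_f/\|A\|^2$, and similarly for $g$. We put

$$s=\frac{\sigma}{\rho+3\sigma}\in[0,\tfrac13).$$

## 2. Nesterov's strategy with a frozen block

The methods of [7, 11, 12] move the vector $\hat y$ in the $x$-subproblem together with the extrapolated multiplier. We keep it fixed during a whole cycle.

---

**Algorithm 2.1** $\operatorname{Cycle}(z,\hat y,t)$.

**Require:** $\rho>0$, $t\ge1$, $n=\lceil2t\rceil$, $\lambda^0=z^0=z$, $a_k=\dfrac{2kt^2}{n(n+1)}$

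1. **for** $k=1,\dots,n$ **do**
2. $\quad\hat\lambda^k=\frac{k-1}{k+1}\lambda^{k-1}+\frac2{k+1}z^{k-1}$
3. $\quad x^k\in\operatorname{argmin}_x f(x)-\langle\hat\lambda^k,Ax\rangle+\frac\rho2\|Ax+B\hat y-c\|^2$
4. $\quad y^k\in\operatorname{argmin}_y g(y)-\langle\hat\lambda^k,By\rangle+\frac\rho2\|Ax^k+By-c\|^2$
5. $\quad r^k=Ax^k+By^k-c,\quad\lambda^k=\hat\lambda^k-\rho r^k,\quad z^k=z^{k-1}-\rho a_kr^k$
6. **end for**
7. **return** $z^n$, $y^n$ and $(\bar x,\bar y)=t^{-2}\sum_{k=1}^na_k(x^k,y^k)$

---

An *iteration* is one pass through steps 2–5. It has the same subproblems as an iteration of (1.2). Set

$$u^k=A(x^k-x^*),\qquad w^k=B(y^k-y^*),\qquad\hat w=B(\hat y-y^*),$$

so that $r^k=u^k+w^k$. Define affine functions $\ell_k$ and numbers $V_k$ by

$$\ell_k(\lambda)=\langle\lambda-\lambda^*,r^k\rangle-\varphi(x^k)-\psi(y^k)-\tfrac\rho2\|u^k+\hat w\|^2,\qquad V_k=\ell_k(\hat\lambda^k)-\tfrac\rho2\|r^k\|^2.$$

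**Lemma 2.1.** *For all $x,y$, with $u=A(x-x^*)$ and $w=B(y-y^*)$,*

$$\langle\lambda^k-\lambda^*,u+w\rangle-\varphi(x)-\psi(y)-\tfrac\rho2\|u+\hat w\|^2+\tfrac\rho2\|u+w^k\|^2\le V_k. \tag{2.1}$$

*Proof.* The objective in step 3 exceeds its minimum by at least $\frac\rho2\|u-u^k\|^2$. Hence

$$\langle\hat\lambda^k-\lambda^*,u\rangle-\varphi(x)-\tfrac\rho2\|u+\hat w\|^2+\tfrac\rho2\|u-u^k\|^2\le\langle\hat\lambda^k-\lambda^*,u^k\rangle-\varphi(x^k)-\tfrac\rho2\|u^k+\hat w\|^2.$$

Step 4 gives $B^T\lambda^k\in\partial g(y^k)$, that is,

$$\langle\lambda^k-\lambda^*,w\rangle-\psi(y)\le\langle\lambda^k-\lambda^*,w^k\rangle-\psi(y^k).$$

Add the two inequalities and use $\hat\lambda^k=\lambda^k+\rho r^k$. We obtain (2.1) with the last term on its left side replaced by

$$\rho\langle r^k,u+w^k\rangle+\tfrac\rho2\|u-u^k\|^2-\tfrac\rho2\|r^k\|^2.$$

Since $u-u^k=(u+w^k)-r^k$, this expression equals $\frac\rho2\|u+w^k\|^2$. □

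Let

$$\tilde\lambda=\hat\lambda^n-\rho(u^n+\hat w)=\lambda^n+\rho(w^n-\hat w)$$

be the half-step multiplier of the last iteration. Define the nonnegative quantities

$$H=F(\tilde\lambda)+G(\lambda^n),\qquad D=t^{-2}\sum_{k=1}^na_kd_k,$$

where

$$d_k=\varphi(x^k)+\psi(y^k)+\tfrac\rho2\|u^k+\hat w\|^2+\tfrac\rho4\|r^k\|^2.$$

**Lemma 2.2.** *For every $\rho>0$,*

$$\frac{\|z^n-\lambda^*\|^2}{2\rho t^2}+\frac\rho2\|w^n\|^2+H+D\le\frac{\|z-\lambda^*\|^2}{2\rho t^2}+\frac\rho2\|\hat w\|^2. \tag{2.2}$$

*Proof.* Put $b_0=0$ and $b_k=a_1+\dots+a_k=\frac{k+1}2a_k$. Then $b_n=t^2$ and

$$b_k\hat\lambda^k=b_{k-1}\lambda^{k-1}+a_kz^{k-1}.$$

Since $n\ge2t$, we have $a_k\le k/2$, and so $b_k-a_k^2\ge a_k/2$.

For $k\ge2$, Lemma 2.1 at index $k-1$, applied to $(x^k,y^k)$, gives $\ell_k(\lambda^{k-1})\le V_{k-1}$. Set $V_0=0$. As $\ell_k$ is affine, for all $k\ge1$ we get

$$b_kV_k\le b_{k-1}V_{k-1}+a_k\ell_k(z^{k-1})-\tfrac\rho2b_k\|r^k\|^2.$$

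By step 5,

$$a_k\langle z^{k-1}-\lambda^*,r^k\rangle=\frac{\|z^{k-1}-\lambda^*\|^2-\|z^k-\lambda^*\|^2}{2\rho}+\frac\rho2a_k^2\|r^k\|^2.$$

Substituting this identity and summing over $k$ yields

$$t^2(V_n+D)\le\frac{\|z-\lambda^*\|^2-\|z^n-\lambda^*\|^2}{2\rho}.$$

For $k=n$, the left side of (2.1) equals

$$\langle\tilde\lambda-\lambda^*,u\rangle-\varphi(x)+\langle\lambda^n-\lambda^*,w\rangle-\psi(y)+\tfrac\rho2\big(\|w^n\|^2-\|\hat w\|^2\big).$$

Taking the supremum over $x,y$ gives $V_n\ge H+\frac\rho2(\|w^n\|^2-\|\hat w\|^2)$. This proves (2.2). □

**Lemma 2.3.** *We have $D\ge\varphi(\bar x)+\psi(\bar y)$. Under (1.5), we also have $D\ge s\cdot\frac\rho2\|\hat w\|^2$.*

*Proof.* The first claim follows from convexity. For the second, we may assume $\sigma>0$. If $\psi$ satisfies (1.5), write $\hat w=(u^k+\hat w)-r^k+w^k$. The Cauchy–Schwarz inequality gives

$$\|\hat w\|^2\le\Big(\frac1\rho+\frac2\rho+\frac1\sigma\Big)\Big(\rho\|u^k+\hat w\|^2+\frac\rho2\|r^k\|^2+\sigma\|w^k\|^2\Big)\le\frac{2d_k}{\rho s}.$$

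If $\varphi$ satisfies (1.5), use $\hat w=(u^k+\hat w)-u^k$ in the same way. Averaging over $k$ completes the proof. □

Thus about $2t$ iterations act like one multiplier step of size $\rho t^2$, whatever the value of $\rho$.

## 3. Accelerated ADMM for every penalty parameter

We now run cycles of nondecreasing length and average the last $m$ of them.

---

**Algorithm 3.1** Fast ADMM with a frozen block.

**Require:** $\rho>0$, $z_1$, $\hat y_1$, numbers $1=t_1\le\dots\le t_J$, an integer $1\le m\le J$

1. **for** $j=1,\dots,J$ **do**
2. $\quad(z_{j+1},\hat y_{j+1},\bar x_j,\bar y_j)=\operatorname{Cycle}(z_j,\hat y_j,t_j)$
3. **end for**
4. **return** $(\bar x,\bar y)=\frac1m\sum_{j=J-m+1}^J(\bar x_j,\bar y_j)$

---

The number of iterations is $N=\sum_j\lceil2t_j\rceil\le3\sum_jt_j$. Put $h=J-m+1$ and

$$R^2=\|z_1-\lambda^*\|^2+\rho^2\|B(\hat y_1-y^*)\|^2,\qquad\Gamma^2=\prod_{j=1}^{h-1}\max\Big\{\frac{t_j^2}{t_{j+1}^2},\,1-s\Big\}.$$

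Note that $1/t_h\le\Gamma\le1$.

**Theorem 3.1.** *Let (1.5) hold with $\sigma\ge0$. For every $\rho>0$, the output of Algorithm 3.1 satisfies*

$$\varphi(\bar x)+\psi(\bar y)\le\frac{\Gamma^2}m\cdot\frac{R^2}\rho,\qquad\|r(\bar x,\bar y)\|\le\frac{\Gamma^2}m\cdot\frac{4R}\rho. \tag{3.1}$$

*Suppose in addition that $\sigma>0$ and that $f$ is strongly convex with modulus $\sigma\|A\|^2$. Then the multiplier $\lambda^n$ of the last cycle satisfies*

$$p(\lambda^n)-p(\lambda^*)\le\Big(2+\frac{8\rho}\sigma\Big)\frac{\Gamma^2R^2}\rho. \tag{3.2}$$

*If instead $g$ has modulus $\sigma\|B\|^2$, then (3.2) holds with $\tilde\lambda$ in place of $\lambda^n$.*

*Proof.* Let

$$X_j=\frac{\|z_j-\lambda^*\|^2}{2\rho},\qquad W_j=\frac\rho2\|B(\hat y_j-y^*)\|^2,\qquad E_j=\frac{X_j}{t_j^2}+W_j.$$

Lemma 2.2 gives

$$E_{j+1}+H_j+D_j\le\frac{X_{j+1}}{t_j^2}+W_{j+1}+H_j+D_j\le E_j, \tag{3.3}$$

where we set $t_{J+1}=t_J$. Put $E_j'=X_j/t_j^2+(1-s)W_j$. Since $D_j\ge sW_j$,

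$$E'_{j+1}\le\max\Big\{\frac{t_j^2}{t_{j+1}^2},1-s\Big\}\Big(\frac{X_{j+1}}{t_j^2}+W_{j+1}\Big)\le\max\Big\{\frac{t_j^2}{t_{j+1}^2},1-s\Big\}E_j'.$$

Using $s<1/3$ and $E_1'\le R^2/(2\rho)$, we obtain

$$E_h\le\frac32E_h'\le\frac{3\Gamma^2R^2}{4\rho}. \tag{3.4}$$

By (3.3), $\sum_{j=h}^JD_j\le E_h$. Lemma 2.3 and convexity now give the first bound in (3.1).

For the residual, let $\zeta_j=z_j-\lambda^*$. Step 5 of Algorithm 2.1 gives $r(\bar x_j,\bar y_j)=(\zeta_j-\zeta_{j+1})/(\rho t_j^2)$. Summation by parts yields

$$\rho m\,r(\bar x,\bar y)=\frac{\zeta_h}{t_h^2}-\sum_{j=h}^{J-1}\Big(\frac1{t_j^2}-\frac1{t_{j+1}^2}\Big)\zeta_{j+1}-\frac{\zeta_{J+1}}{t_J^2}.$$

We have $\|\zeta_h\|\le t_h\sqrt{2\rho E_h}$, and (3.3) gives $\|\zeta_{j+1}\|\le t_j\sqrt{2\rho E_h}$ for $j\ge h$. Moreover,

$$t_j(t_j^{-2}-t_{j+1}^{-2})\le2(t_j^{-1}-t_{j+1}^{-1}).$$

Therefore

$$\rho m\|r(\bar x,\bar y)\|\le\frac{3\sqrt{2\rho E_h}}{t_h}\le4\Gamma^2R.$$

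Finally, let $f$ have modulus $\sigma\|A\|^2$. Then $\nabla F$ is $\frac1\sigma$-Lipschitz. Since $F\ge0$, we have $\|\nabla F\|^2\le2F/\sigma$, and hence

$$F(\lambda^n)\le2F(\tilde\lambda)+\frac{\|\lambda^n-\tilde\lambda\|^2}\sigma.$$

In the last cycle, (3.3) gives $H_J\le E_J$ and $\|\lambda^n-\tilde\lambda\|^2=\rho^2\|w^n-\hat w\|^2\le8\rho E_J$. Since $E_J\le E_h$, (3.2) follows from (3.4). The argument for $g$ is symmetric. □

By (1.4), the bounds (3.1) also control the objective error. Only $\Gamma$ depends on the growth constant. Lengthening the cycles reduces $\Gamma$ at full speed as long as $t_j^2/t_{j+1}^2\ge1-s$, and lengthening them faster never increases it. We therefore let the relative growth start slowly and speed up toward the end. For every $s>0$, a fixed fraction of a long run is then spent at an admissible speed.

**Theorem 3.2.** *Let $\beta\ge1$, let $m\ge1$ and $M\ge2m$ be integers, and take*

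$$J=M-m,\qquad t_j=\Big(\frac M{M+1-j}\Big)^\beta. \tag{3.5}$$

*Then, with $1/0=\infty$,*

$$\Gamma\le\min\Big\{1,\Big(\frac{2\max\{m,\beta/s\}}M\Big)^\beta\Big\},\qquad N\le\begin{cases}\dfrac{3M^\beta m^{1-\beta}}{\beta-1},&\beta>1,\\[2mm] 3M\ln(M/m),&\beta=1.\end{cases} \tag{3.6}$$

*In particular, let $m=1$ and $\beta>1$, and let (1.5) hold with $\sigma>0$. Then, for every $\rho>0$,*

$$\Gamma^2\le\frac{9(2\beta)^{2\beta}}{(\beta-1)^2}\cdot\frac{(3+\rho/\sigma)^{2\beta}}{N^2}. \tag{3.7}$$

*Hence $\operatorname{err}(\bar x,\bar y)=\mathcal O(1/N^2)$. If one block is strongly convex, the dual gap in (3.2) is also $\mathcal O(1/N^2)$.*

*Proof.* Put $i=M+1-j$. The factors of $\Gamma^2$ correspond to $i=2m+1,\dots,M$, and

$$t_j^2/t_{j+1}^2=(1-1/i)^{2\beta}\ge1-2\beta/i.$$

Let $i_0=\max\{2m,\lfloor2\beta/s\rfloor\}$. If $i_0\ge M$, the asserted bound is $\Gamma\le1$. Otherwise, each factor with $i>i_0$ equals $(1-1/i)^{2\beta}$, and the remaining factors are at most one. The product telescopes and gives $\Gamma\le(i_0/M)^\beta$.

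The bounds on $N$ follow from

$$N\le3\sum_{i=m+1}^M(M/i)^\beta\le3\int_m^M(M/v)^\beta\,dv.$$

For $m=1$ and $\beta>1$, we have $\Gamma\le(2\beta/s)^\beta M^{-\beta}$ and $M^{-\beta}\le3/((\beta-1)N)$. This gives (3.7). □

The next schedule needs no budget and converges on convex problems as well.

**Corollary 3.1.** *Let $\alpha\in(0,1]$ and $t_j=j^{1/\alpha-1}$. After $J=2m$ cycles, average the last $m$. For every $\rho>0$, the error is $\mathcal O(N^{-\alpha})$. Under quadratic growth it is $\mathcal O(N^{-(2-\alpha)})$.*

*Proof.* Here $N$ is of order $m^{1/\alpha}$, so $\Gamma\le1$ gives the first claim. If $s>0$, then $t_j^2/t_{j+1}^2\ge1-s$ for all $j$ from some $j_0$ on. For $m\ge j_0$ we get $\Gamma\le t_{j_0}/t_{m+1}$, and thus $\Gamma^2/m=\mathcal O(m^{1-2/\alpha})$. □

**Remark 3.1.** To avoid fixing a budget in Theorem 3.2, run the method with $m=1$ and $M=2,4,8,\dots$, always from the same starting point. After $k$ iterations in total, the latest completed output has error $\mathcal O(1/k^2)$.

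**Remark 3.2.** Both test problems of [12] satisfy (1.5). For the elastic net, $\sigma$ is the weight of the quadratic regularizer, and no rank condition on the data matrix is needed. For total variation denoising with fidelity weight $\mu$, one may take $\sigma=\mu/8$, because $\|\nabla\|^2\le8$. Theorem 3.2 therefore applies to both problems with every fixed penalty.

## 4. The price of acceleration

The exponents in Corollary 3.1 add up to 2. We now show that no choice of extrapolation coefficients, dual step sizes or penalties can improve on this.

**Definition 4.1.** A *scheduled method* is a finite list of instructions, fixed independently of the problem. Starting from $c$ and zero vectors, each instruction does one of the following:

- It forms a linear combination of earlier vectors of the same space, with prescribed real coefficients.
- It multiplies an earlier vector by $A$, $A^T$, $B$ or $B^T$.
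- For an earlier vector $q$ and prescribed $\rho,\eta\ge0$, it computes a minimizer of $f(x)-\langle q,x\rangle+\frac\rho2\|Ax\|^2+\frac\eta2\|x\|^2$, or of the corresponding function of $g$ and $B$.

Two designated vectors form the output $(\bar x,\bar y)$. The method has *length $N\ge1$* if it uses at most $2N$ multiplications by $A$ or $A^T$.

All coefficients may vary from one instruction to the next and may depend on $N$. The definition covers $N$ iterations of ADMM, of symmetric ADMM with any dual steps, of the fast methods of [7, 11, 12] without restart tests, and of Algorithm 3.1. It also covers linearized and primal–dual methods with preset step sizes, as well as restarts at preset times.

For $\sigma\in[0,1]$, let $\mathcal P_\sigma$ be the class of problems (1.1) such that

- $f$ and $g$ are strongly convex with modulus $\sigma$, where $\sigma=0$ means convex;
- $\|A\|\le1$ and $\|B\|\le1$;
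- some KKT point has $\|x^*\|,\|y^*\|,\|\lambda^*\|\le1$.

Thus $\mathcal P_1\subset\mathcal P_\sigma\subset\mathcal P_0$. A method *has error at most $\varepsilon$* on a class if, on each problem of the class, every run is well defined and ends with $\operatorname{err}(\bar x,\bar y)\le\varepsilon$.

We use Bernstein's inequality [6, Chapter 4]: a real trigonometric polynomial $\xi$ of degree at most $d$ satisfies $\|\xi'\|_\infty\le d\|\xi\|_\infty$.

**Lemma 4.1.** *If $\xi$ is a real trigonometric polynomial of degree at most $2N$, there is a $\theta$ such that*

$$|\sin\theta|\ge\frac1{3N},\qquad|\xi(\theta)|\ge\frac{|\xi(0)|}2.$$

*Proof.* Let $|\xi|$ be maximal at $\theta_0$. Then $\xi'(\theta_0)=0$, and $\|\xi''\|_\infty\le4N^2\|\xi\|_\infty$. Hence $|\xi(\theta)|\ge\frac12\|\xi\|_\infty$ whenever $|\theta-\theta_0|\le\frac1{2N}$. This interval contains a point at distance at least $\frac1{2N}$ from $\pi\mathbb Z$. At that point, $|\sin\theta|\ge\sin\frac1{2N}\ge\frac1{3N}$. □

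Let $e_1,e_2$ be the standard basis of $\mathbb R^2$, and let $Q_\theta$ be the rotation through the angle $\theta$. Fix $\delta\in(0,1]$. We denote by $P(\sigma,\theta,\gamma)$ the following problem in $x\in\mathbb R^2$ and $y\in\mathbb R$:

$$f(x)=\tfrac12(x_1^2+\sigma x_2^2),\quad g(y)=\tfrac\sigma2y^2,\quad A=Q_\theta\begin{pmatrix}\delta&0\\0&1\end{pmatrix},\quad B=e_2,\quad c=\gamma e_1. \tag{4.1}$$

For $\theta=0$, the constraint can be met only by moving $x_1$. For small $\theta\ne0$ and $\sigma=0$, the solution has $x_1=0$ and moves $x_2$ and $y$ instead.

**Lemma 4.2.** *Let $\omega=|\sin\theta|>0$ and $\gamma=\dfrac{\omega^2}{2(\omega+\sigma)}$. Then $P(\sigma,\theta,\gamma)\in\mathcal P_\sigma$, and its solution satisfies $|x_1^*|\le\delta$.*

*Proof.* The point $x=(0,-\gamma/\sin\theta)$, $y=\gamma\cos\theta/\sin\theta$ is feasible. If $\sigma=0$, it is optimal with $\lambda^*=0$, and the claims follow.

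Let $\sigma>0$. Comparing the optimal value with the value at this point gives

$$\|x^*\|^2+(y^*)^2\le2\gamma^2/\omega^2\le1.$$

The KKT conditions are

$$x_1^*=\delta\langle Q_\theta e_1,\lambda^*\rangle,\qquad\sigma x_2^*=\langle Q_\theta e_2,\lambda^*\rangle,\qquad\sigma y^*=\langle e_2,\lambda^*\rangle.$$

The Gram matrix of $Q_\theta e_2$ and $e_2$ has smallest eigenvalue $1-|\cos\theta|\ge\omega^2/2$. The last two conditions therefore give $\|\lambda^*\|\le2\sigma\gamma/\omega^2\le1$. The first then gives $|x_1^*|\le\delta$. □

**Theorem 4.1.** *Let $\sigma\in[0,1]$. Suppose a scheduled method of length $N$ has error at most $\varepsilon_1>0$ on $\mathcal P_1$ and at most $\varepsilon_\sigma>0$ on $\mathcal P_\sigma$. Then*

$$\sqrt{\varepsilon_1\varepsilon_\sigma}\ge\frac1{864\,(N+\sigma N^2)}.$$

*Proof.* Since $\mathcal P_1\subset\mathcal P_\sigma$, we may assume $\varepsilon_1\le\varepsilon_\sigma$. The claim is then immediate if $\varepsilon_1>1/8$. Otherwise, set $\delta=\sqrt{8\varepsilon_1}$ and run the method on (4.1).

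The matrix $A^TA$ does not depend on $\theta$. Each subproblem is solved, whenever it has a solution, by applying the pseudoinverse of its diagonal Hessian to $q$. We use this linear map for every $\theta$. Thus $\theta$ enters only through multiplications by $A$ and $A^T$, and each of them raises the trigonometric degree by at most one. Consequently the first coordinate of the output is

$$\bar x_1=\gamma\,\xi_\sigma(\theta),$$

where $\xi_\sigma$ is a trigonometric polynomial of degree at most $2N$ that does not depend on $\gamma$.

At $\theta=0$ the coordinates decouple. All second coordinates and all $y$-vectors remain zero, and the first coordinates do not involve $\sigma$. Hence

$$\xi_\sigma(0)=\xi_1(0). \tag{4.2}$$

On a problem (4.1) with $\|\lambda^*\|\le1$, identity (1.4) gives

$$\tfrac12(\bar x_1-x_1^*)^2\le\varphi(\bar x)+\psi(\bar y)\le\operatorname{err}(\bar x,\bar y). \tag{4.3}$$

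The problem $P(1,0,\delta^2)$ belongs to $\mathcal P_1$, with $x^*=(\delta,0)$, $y^*=0$ and $\lambda^*=e_1$. By (4.3),

$$|\delta^2\xi_1(0)-\delta|\le\sqrt{2\varepsilon_1}=\delta/2.$$

Together with (4.2), this yields $\xi_\sigma(0)\ge1/(2\delta)$.

Now choose $\theta$ by applying Lemma 4.1 to $\xi_\sigma$, and choose $\gamma$ as in Lemma 4.2. Then

$$|\xi_\sigma(\theta)|\ge\frac1{4\delta},\qquad\frac1\gamma=\frac2\omega+\frac{2\sigma}{\omega^2}\le18(N+\sigma N^2).$$

Applying (4.3) to $P(\sigma,\theta,\gamma)$, we obtain

$$\frac1{72\,\delta\,(N+\sigma N^2)}\le|\bar x_1|\le\delta+\sqrt{2\varepsilon_\sigma}\le3\sqrt{2\varepsilon_\sigma}.$$

Substituting $\delta=2\sqrt{2\varepsilon_1}$ proves the theorem. □

**Theorem 4.2.** *There is an absolute constant $C$ such that Algorithm 3.1, with $\rho=1$, zero starting point and a schedule (3.5), has the following properties.*

*(i) For all integers $N$ and $m$ with $1\le m\le N/12$, some schedule uses at most $N$ iterations and has error at most $C/m$ on $\mathcal P_0$ and at most $Cm/N^2$ on $\mathcal P_1$.*

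*(ii) Let any scheduled method of length $N$ have worst-case error $\varepsilon(\sigma)$ on $\mathcal P_\sigma$. Then a single schedule uses at most $6N\ln(2N)$ iterations and has error at most $C\varepsilon(\sigma)$ on $\mathcal P_\sigma$ for every $\sigma\in[0,1]$.*

*Proof.* On $\mathcal P_\sigma$ we have $R^2\le2$ and $s\ge\sigma/4$. By (1.4) and (3.1),

$$\operatorname{err}(\bar x,\bar y)\le14\,\Gamma^2/m. \tag{4.4}$$

(i) Take $\beta=2$ and $M=\lfloor\sqrt{mN/3}\rfloor$. Then $M\ge2m$ and $M^2\ge mN/12$. By (3.6), at most $N$ iterations are used. We have $\Gamma\le1$ on $\mathcal P_0$, and $\Gamma\le(16m/M)^2\le3072\,m/N$ on $\mathcal P_1$. Now apply (4.4).

(ii) We have $\varepsilon(\sigma)\ge\varepsilon(1)$, so we may assume $\varepsilon(1)<\infty$. Theorem 4.1 with $\sigma=1$ gives $\varepsilon(1)\ge1/(1728N^2)$. Take

$$\beta=1,\qquad M=2N,\qquad m=\min\{N,\lceil N^2\varepsilon(1)\rceil\}.$$

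The iteration count follows from (3.6). Since $\min\{1,4/v\}\le5/(1+v)$ for $v\ge0$, (3.6) also gives

$$\frac{\Gamma^2}m\le\frac m{N^2}+\frac{25}{m(1+\sigma N)^2}.$$

The first term is at most $\varepsilon(1)+N^{-2}\le1729\,\varepsilon(\sigma)$. If $m\ge N^2\varepsilon(1)$, Theorem 4.1 bounds the second term by

$$\frac{25}{\varepsilon(1)(N+\sigma N^2)^2}\le25\cdot864^2\,\varepsilon(\sigma).$$

Otherwise $m=N$ and $\varepsilon(1)>1/N$, so the second term is at most $25\,\varepsilon(\sigma)$. The result follows from (4.4). □

**Remark 4.1.** The exponent $2\beta$ in (3.7) can be taken arbitrarily close to 2, and no scheduled method can bring it below 2. Indeed, if $\varepsilon_1=\mathcal O(N^{-2})$, Theorem 4.1 forces $\varepsilon_\sigma=\Omega(\sigma^{-2}N^{-2})$ for $\sigma\ge1/N$. If $\sigma$ is known, the choice $m=\lceil1/s\rceil$, $\beta=2$ gives $\mathcal O(\sigma^{-1}N^{-2})$ on $\mathcal P_\sigma$ instead.

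**Remark 4.2.** The dual criterion used in [12] has a similar price. Suppose a scheduled method outputs a multiplier $\bar\lambda$ with dual gap at most $\varepsilon\in(0,1/8]$ on $\mathcal P_1$. Put $\delta^2=8\varepsilon$, and write $\bar\lambda_1=\gamma\xi_\sigma(\theta)$ as in the proof of Theorem 4.1. On $P(1,0,\delta^2)$ the dual gap is at least $\frac{\delta^2}2(\bar\lambda_1-1)^2$, so $\xi_0(0)=\xi_1(0)\ge1/(16\varepsilon)$. Lemmas 4.1 and 4.2 then give a problem in $\mathcal P_0$ with $\lambda^*=0$ on which either the method is undefined or

$$\|\bar\lambda\|\ge\frac1{192N\varepsilon}.$$

A dual rate $\mathcal O(1/N^2)$ thus forces multipliers of size $\Omega(N)$ in the worst convex case.

## 5. Accelerated ADMM with a comparison rule

Theorem 4.1 shows that a method needs an operation outside Definition 4.1, such as a test, to have both optimal rates. One test at the end of the run is enough.

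---

**Algorithm 5.1** Fast ADMM with one comparison.

**Require:** $\rho>0$, $z_1$, $\hat y_1$, an integer $M\ge2$

1. Run Algorithm 3.1 with $t_j\equiv1$ and $J=m=M^2$. Set $\Lambda=2+\|z_{J+1}\|$.
2. Run Algorithm 3.1 from the same starting point with (3.5), $m=1$ and $\beta=2$.
3. **return** the output with the smaller value of $\Phi(x,y)=f(x)+g(y)+\Lambda\|r(x,y)\|$.

---

The total number of iterations satisfies $2M^2\le N\le5M^2$.

**Theorem 5.1.** *For every $\rho>0$ and every problem satisfying the assumptions of Notation 1.1, Algorithm 5.1 has error $\mathcal O(1/N)$ as $M\to\infty$. Under quadratic growth its error is $\mathcal O(1/N^2)$.*

*For $\rho=1$ and zero starting point, the bounds are uniform. For all $M\ge2$, the error is at most $C/N$ on $\mathcal P_0$ and at most $C/(\sigma^4N^2)$ on $\mathcal P_\sigma$ with $\sigma>0$, where $C$ is an absolute constant.*

*Proof.* By (3.3), the first run satisfies $\|z_j-\lambda^*\|\le R$. Hence $\Lambda\le2+\|\lambda^*\|+R$. By (1.4),

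$$\Phi-v^*\le\varphi+\psi+(\Lambda+\|\lambda^*\|)\|r\|.$$

The factor $\Gamma^2/m$ in (3.1) equals $M^{-2}$ for the first run, and it is at most $(4/(sM))^4$ for the second. So $\Phi-v^*$ satisfies all the asserted bounds at the selected output.

Let $\Lambda_0$ be the least norm of a minimizer of $p$. Duality gives $f+g-v^*\ge-\Lambda_0\|r\|$ at every point. If

$$\Lambda\ge\Lambda_0+1, \tag{5.1}$$

it follows that $\|r\|\le\Phi-v^*$ and $\operatorname{err}\le(2+\Lambda_0)(\Phi-v^*)$. On $\mathcal P_0$ we have $\Lambda_0\le1$, so (5.1) always holds there. This proves the uniform bounds.

For a general problem, it remains to prove (5.1) for large $M$. Continue the first run indefinitely. By (3.3), $H_j+D_j\to0$. Each cycle has two iterations with fixed positive weights, so its vectors $r^k$ and $u^k+\hat w$ tend to zero. The multipliers $\lambda^n$ and $\tilde\lambda$ of cycle $j$ therefore differ from $z_j$ by vectors that tend to zero.

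Since $H_j\to0$ and $F,G$ are nonnegative and lower semicontinuous, every cluster point of the bounded sequence $(z_j)$ minimizes $p$. Thus $\liminf_j\|z_j\|\ge\Lambda_0$, which gives (5.1) for all large $M$. □

## 6. Conclusions

When one block has quadratic growth, ADMM can be accelerated to $\mathcal O(1/N^2)$ with any fixed penalty and without knowledge of a modulus. For scheduled methods, acceleration has an unavoidable cost on merely convex problems. The product of the two worst-case errors is at least of order $1/N^2$, and Algorithm 3.1 attains this order along the whole trade-off. One comparison suffices to have both optimal rates.

We have not determined whether the logarithm in Theorem 4.2(ii) is necessary. The constants have not been optimized, and no numerical experiments are reported.
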